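\documentclass{article}
\usepackage{lmodern}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret for Value-Bounded Asynchronous Parameter Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A value-bounded asynchronous parallel (VAP) parameter server lets each worker hold back its updates until they exceed a threshold. Wei et al.\ showed that, for SGD on convex $L$-Lipschitz losses, this adds $O(\delta LP\sqrt{KT})$ to the regret. Here $P$ is the number of workers, $K$ the dimension, $T$ the number of updates and $\delta/\sqrt t$ the threshold.

We keep the rules for writing and propagating updates and change how a worker reads. With the standard step size, the added regret drops to $O(\delta L\sqrt{PKT})$, and the iterates need not be assumed bounded. More generally, for step size $\sigma/\sqrt t$ and comparators at distance $O(F)$, we prove that the minimax regret over all read rules is $\Theta\big(F\sqrt T\,(L+\sqrt P\min\{B,L\})\big)$, where $B=\delta\sqrt K/\sigma$. This improves on the best earlier bounds, even after they are retuned, by a factor of up to $P^{1/4}$. No rescaling of plain SGD attains it. The characterization extends to networks with latency.
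\end{abstract}

\section{Introduction}

A parameter server lets many workers train one model from local replicas that may be out of date. Its consistency model says how far out of date they can be. The stale synchronous model limits the age of the missing updates \cite{ho}. The Value-bounded Asynchronous Parallel (VAP) model of Wei et al.\ \cite{wei} limits their size. The main theorem of \cite{wei} concerns SGD with $P$ workers in dimension $K$, step size $\sigma/\sqrt t$ and threshold $\delta/\sqrt t$. If the losses are convex and $L$-Lipschitz, and $\frac12\|x-x'\|^2\le F^2$ for all points involved, then the regret is at most
\begin{equation}\label{eq:wei}
\sigma L^2\sqrt T+\frac{F^2\sqrt T}{\sigma}+4\delta LP\sqrt{KT}.
\end{equation}
It is convenient to measure the threshold by
\[
B:=\delta\sqrt K/\sigma ,
\]
which is, up to a constant, the norm of the largest gradient that a worker can hold back entirely. Scaling $\sigma$ and $\delta$ together leaves $B$ unchanged, and the best scaling turns \eqref{eq:wei} into $2F\sqrt{T(L^2+4PLB)}$.

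Later work has kept the product $PLB$. The analyses of threshold-based systems in \cite{dai,gaia} argue as \cite{wei} does: they bound the distance from each replica to an ideal sequence and pay for that distance in every round. The same principle underlies perturbed iterate analysis \cite{mania}, error feedback \cite{stich} and elastic consistency \cite{elastic}, whose sharper rates require smoothness. In online learning with delays, the sharpest data-dependent bounds we know have order
\begin{equation}\label{eq:lag}
F\Big(\sum_t\|g_t\|^2+\sum_t\|g_t\|\sum_{s\text{ missing in round }t}\|g_s\|\Big)^{1/2},
\end{equation}
where the $g_t$ are the gradients \cite{mcmahan,joulani,hsieh,hoeven}. When $B\le L$, the double sum can again be of order $PLBT$ under VAP. Bounds that count delays, including recent ones \cite{ryabchenko}, do not use the fact that the delayed gradients are small.

A different option is to ignore the other workers. Independent learners have total regret $O(FL\sqrt{PT})$ \cite{cesa,patel}, and asynchronous SGD with arbitrary delays has the corresponding stochastic rate \cite{mishchenko}. To our knowledge, the best guarantee available for VAP is therefore
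\begin{equation}\label{eq:prior}
O\Big(F\sqrt{T\big(L^2+PL\min\{B,L\}\big)}\Big).
\end{equation}

We show that $L\min\{B,L\}$ in \eqref{eq:prior} can be replaced by $\min\{B,L\}^2$, and by nothing smaller. VAP gives each worker an interval that contains the true value of a parameter. We let the workers choose a point of this interval by a second gradient descent, whose state travels with the updates. In the rounds that this state passes through, the second descent competes with the unknown true value. Only an update that arrives late can disturb it, and VAP makes such updates small. Our results are the following.

\textbf{Upper bound.} With these \emph{tracking reads}, inconsistency is charged only to late updates. For $\sigma=F/L$, where \eqref{eq:wei} equals $2FL\sqrt T+4\delta LP\sqrt{KT}$, the regret is at most
\[
2\sqrt2\,FL\sqrt T+20\,\delta L\sqrt{PKT}.
\]

\textbf{Lower bound.} No read rule improves on the better of tracking reads and independent learners by more than a constant factor. This holds for every threshold, dimension, number of workers and network latency.

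\textbf{Separation from plain SGD.} Reading the replica directly, with any rescaling, incurs the term $PL\min\{B,L\}$ of \eqref{eq:prior}. The improvement thus cannot come from a finer analysis of the original algorithm.

\section{Consistency Model and Read Rules}

We number the writes $t=1,\dots,T$ and place the initial state at the origin. In round $t$, one of $P\ge2$ workers, denoted $p_t$, chooses a query point $\tx_t\in\mathbb R^K$. It obtains a subgradient $g_t\in\partial f_t(\tx_t)$ and writes the update
\[
u_t=-\eta_tg_t,\qquad \eta_t=\sigma/\sqrt t .
\]
Each $f_t:\mathbb R^K\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm $\|\cdot\|$. The true state is $x_t=\sum_{s<t}u_s$, and the threshold is $v_t=\delta/\sqrt t$, with $\sigma,\delta>0$. As in \cite{wei}, the workers know $t$. The active workers, the losses and the deliveries may be chosen by an adaptive adversary. The regret is
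\[
R_T=\sup_{x^*:\ \frac12\|x^*\|^2\le F^2}\ \sum_{t=1}^T\big[f_t(\tx_t)-f_t(x^*)\big].
\]
Only the comparator is assumed bounded. Under the diameter assumption of \cite{wei}, $R_T$ is at least the regret considered there.

\subsection{Value-bounded Asynchronous Parallel (VAP)}

Each coordinate $u_{t,i}$ of an update is stamped with its round number and may travel separately from the others. Fix an integer \emph{latency} $\tau\ge0$. The \emph{replica} $y_{p,t}$ is the sum of those coordinate updates from rounds before $t$ that worker $p$ holds at the start of round $t+\tau$. We call $u_{t,i}$ \emph{late} if some worker does not hold it at the start of round $t+\tau+1$. A \emph{VAP execution} has the following two properties.
\begin{itemize}
\item[(V1)] $\|y_{p,t}-x_t\|_\infty\le2(P-1)v_t$ for all $p$ and $t$.
\item[(V2)] Every late $u_{t,i}$ satisfies $|u_{t,i}|\le2v_t$.
\end{itemize}
A \emph{strong} VAP execution also has a third.
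\begin{itemize}
\item[(V3)] $\|y_{p,t}-y_{q,t}\|_\infty\le3v_t$ for all $p$, $q$ and $t$.
\end{itemize}

The setting of \cite{wei} is $\tau=0$. Property (V1) is the estimate behind their Lemma~1. Property (V2) comes from their propagation rule: an unsynchronized sum that lies in $[-v_t,v_t]$ before and after a write cannot absorb an update larger than $2v_t$. Property (V3) allows $v_t$ for the unsynchronized updates of each of the two workers, and $v_t$ for partly delivered updates. Taking $\tau>0$ removes the idealization that a forced propagation ends before the next read.

An execution has \emph{late rate} $\phi\in(0,1]$ if, for every $t$, at most $\phi t$ of the first $t$ rounds have a late coordinate. The value $\phi=1$ imposes no restriction.

\subsection{Read Rules}

A \emph{read rule} chooses $\tx_t$, possibly at random, from what $p_t$ has computed or received so far. It may attach a \emph{tag} to each coordinate update. The tag arrives when that update does. A read rule cannot send other messages or change the formula for $u_t$. The SGD of \cite{wei} uses the plain rule $\tx_t=y_{p_t,t}$.

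Our rule uses one number per tag, and under strong VAP it can do without tags (Section~\ref{sec:impl}). Our lower bound allows tags of any size.

\subsection{Tracking Reads}\label{sec:rule}

The rule has parameters $\gamma,\kappa>0$. It treats each coordinate separately, so we omit the coordinate index. Put $d=\tau+1$ and
\[
h_t=t\,u_t,\qquad W_t=\sum_{1\le s<t}h_s,\qquad Y_{p,t}=\sum_{1\le s<t}(y_{p,t}-y_{p,s}).
\]
Both sums are zero for $t\le1$. The quantity $Y_{p,t}$ is worker $p$'s estimate of $W_t$. At the start of round $t$, this worker can compute the interval
\[
I_{p,t}=\big[\,Y_{p,t-\tau}-6P\delta\sqrt t,\ \ Y_{p,t-\tau}+6P\delta\sqrt t\,\big].
\]
Let $V_t$ be the set of rounds $s\le t-d$ whose updates $p_t$ holds. The \emph{parent} of $t$ is the largest $r\in V_t$ with $r\equiv t\pmod d$, if there is one. With $Z_r$ denoting the tag of round $r$, worker $p_t$ computes
\begin{equation}\label{eq:A}
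A_t=\begin{cases}
\displaystyle Z_r+\kappa d\,h_r+\sum_{s\in V_t,\ s\ge r-\tau}h_s&\text{if $t$ has parent $r$},\\[3mm]
\displaystyle\sum_{s\in V_t}h_s&\text{if $t$ has no parent}.
\end{cases}
\end{equation}
It lets $Z_t$ be the point of $I_{p_t,t}$ nearest to $A_t$, queries
\[
\tx_t=\frac{\gamma}{\sigma t}\,Z_t,
\]
and tags its update with $Z_t$.

For $\tau=0$, \eqref{eq:A} reads $A_t=Z_r+(1+\kappa)h_r$, where $r$ is the newest round that the worker has seen. The worker takes the step of that round, lengthens it by the factor $1+\kappa$, and clips the result to its interval.

\section{Theoretical Analysis}

We first check that the intervals contain the true value. Here and below we use $\sum_{s\le t}s^{-1/2}\le2\sqrt t$.

\paragraph{Lemma 1:}
Under (V1), $W_{t-\tau}\in I_{p,t}$ for all $p$ and $t$, in every coordinate. Under (V3), the centers of $I_{p,t}$ and $I_{q,t}$ differ by at most $9\delta\sqrt t$.

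\textbf{Proof:}
Exchanging the order of summation gives $\sum_{s<t}(x_t-x_s)=\sum_{r<t}r\,u_r=W_t$. If a sequence satisfies $|a_s|\le\rho/\sqrt s$, then
\[
\Big|\sum_{s<t}(a_t-a_s)\Big|\le\rho\sqrt t+2\rho\sqrt t=3\rho\sqrt t .
\]
Taking $a_s=y_{p,s}-x_s$ gives $|Y_{p,t}-W_t|\le6P\delta\sqrt t$. Taking $a_s=y_{p,s}-y_{q,s}$ gives $|Y_{p,t}-Y_{q,t}|\le9\delta\sqrt t$. Apply both at time $t-\tau$. If $t\le\tau$, the centers and $W_{t-\tau}$ are all zero. $\square$

\paragraph{Theorem 1 (Tracking reads under VAP):}
Let $L_\tau=L\sqrt{1+2\tau}$, and let $\Lambda=\sum_{\text{late }u_{t,i}}|u_{t,i}|$ be the total magnitude of the late updates. For all $\gamma,\kappa>0$, all $T$ and every execution satisfying (V1), tracking reads give
\begin{equation}\label{eq:general}
R_T\le\frac{2F^2\sqrt T}{\gamma}+(1+\kappa)\gamma L_\tau^2\sqrt T+12\Big(1+\frac1\kappa\Big)\frac{\gamma P\delta}{\sigma^2}\,\Lambda .
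\end{equation}
In particular, put $Q=7B\sqrt{\phi P}$, $\kappa=Q/L_\tau$ and $\gamma=\sqrt2F/(L_\tau+Q)$. Then every VAP execution with late rate $\phi$ satisfies
\begin{equation}\label{eq:main}
R_T\le2\sqrt2\,F\sqrt T\,\Big(L\sqrt{1+2\tau}+7B\sqrt{\phi P}\Big).
\end{equation}

The bound quoted in the introduction is the case $\tau=0$, $\phi=1$, $\sigma=F/L$.

\paragraph{Theorem 2 (Lower bound for all read rules):}
Suppose $\phi T\ge P$. For every read rule, there is a strong VAP execution with latency $\tau$ and late rate $\phi$ on which
\[
\mathbb E\,R_T\ge\frac13F\sqrt T\,\max\Big\{L\sqrt{\min\{P,\tau+1\}},\ \min\{B,L\}\sqrt{\phi P}\Big\}.
\]

\paragraph{Corollary (Minimax regret):}
Suppose $\phi T\ge P$, and either $\phi=1$ or $B\le L$. Under both VAP and strong VAP, the smallest worst-case expected regret of a read rule is, up to absolute constants,
\[
F\sqrt T\,\min\Big\{L\sqrt P,\ \ L\sqrt{1+\tau}+B\sqrt{\phi P}\Big\}.
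\]
For $\tau=0$ and $\phi=1$, this is $\Theta\big(F\sqrt T\,(L+\sqrt P\min\{B,L\})\big)$.

\paragraph{Theorem 3 (Plain reads are suboptimal):}
Let $\tau=0$, $\phi\in(0,1]$ and $T\ge8\lceil P/\phi\rceil$. For every $\lambda>0$, there is a strong VAP execution with late rate $\phi$ on which the rule $\tx_t=\lambda y_{p_t,t}$ has
\[
R_T\ge\frac1{14}F\sqrt{PL\min\{B,L\}\,T}.
\]

\subsection{Proof of Theorem 1}

We compare the query points with the reference sequence $w_t=\frac{\gamma}{\sigma t}W_t$. Since $h_t=-\sigma\sqrt t\,g_t$, this sequence satisfies
\begin{equation}\label{eq:w}
w_1=0,\qquad w_{t+1}=\frac t{t+1}\Big(w_t-\frac{\gamma}{\sqrt t}\,g_t\Big).
\end{equation}
This is weighted dual averaging \cite{nesterov}, or equivalently gradient descent stabilized toward its starting point \cite{fang}. The following bound is standard. It is the reason we need no assumption on the iterates.

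\paragraph{Lemma 2:}
If $\|g_t\|\le L$ for all $t$ and $\frac12\|x^*\|^2\le F^2$, then the sequence \eqref{eq:w} satisfies
\[
\sum_{t=1}^T\ip{g_t}{w_t-x^*}\le\frac{2F^2\sqrt T}\gamma+\gamma L^2\sqrt T .
\]

\textbf{Proof:}
Let $a_t=\frac12\|w_t-x^*\|^2$ and $a_t'=\frac12\|w_t-\gamma g_t/\sqrt t-x^*\|^2$. Expanding the square gives
\[
\ip{g_t}{w_t-x^*}=\frac{\sqrt t}{\gamma}(a_t-a_t')+\frac{\gamma}{2\sqrt t}\|g_t\|^2 .
\]
By convexity, $a_{t+1}\le\frac t{t+1}a_t'+\frac{F^2}{t+1}$, so $\sqrt{t+1}\,a_{t+1}\le\sqrt t\,a_t'+F^2/\sqrt{t+1}$. Also $a_1\le F^2$ and $a_T'\ge0$. Hence $\sum_t\sqrt t\,(a_t-a_t')\le F^2\sum_tt^{-1/2}\le2F^2\sqrt T$, and the claim follows. $\square$

\medskip
The main step concerns the error $E_t=Z_t-W_{t-\tau}$. This error may be as large as the interval in every round, but its accumulated effect on the loss is small. Along a chain of parents, the computation is an instance of Zinkevich's argument for a moving comparator \cite{zinkevich}. The use of $d$ interleaved learners is due to Weinberger and Ordentlich \cite{weinberger}, and adding one learner's output to another's appears in \cite{cutkosky}. What is specific to our rule is that one chain covers every round of its residue class except missed ones, and that the comparator moves only by missed updates.

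\paragraph{Lemma 3:}
Let $h_1,\dots,h_T$ be arbitrary reals, $W_t=\sum_{1\le s<t}h_s$, and $V_t\subseteq\{1,\dots,t-d\}$ arbitrary sets. Let $I_t$ be a closed interval of length at most $\ell\sqrt t$ that contains $W_{t-\tau}$. Define $A_t$ by \eqref{eq:A}, let $Z_t$ be its projection onto $I_t$, and put $E_t=Z_t-W_{t-\tau}$. Call round $s$ \emph{missed} if $s\notin V_t$ for some $t$ with $s+d\le t\le T$. Then
\[
-\sum_{t=1}^T\frac{h_tE_t}{t^{3/2}}\ \le\ \frac{\kappa d}2\sum_{t=1}^T\frac{h_t^2}{t^{3/2}}+\Big(1+\frac1\kappa\Big)\ell M,
\qquad\text{where } M=\sum_{s\text{ missed}}\frac{|h_s|}s .
\]

\textbf{Proof:}
Both $Z_t$ and $W_{t-\tau}$ lie in $I_t$, so $|E_t|\le\ell\sqrt t$. Fix a residue class modulo $d$ that meets $\{1,\dots,T\}$. Start at its last round and follow parents until there is none. This gives the \emph{chain} $t_1<\dots<t_n$ of the class.

\emph{Rounds off the chains.} Let $s$ belong to the class but not to its chain, and let $t_j$ be the first chain round after $s$. Then $t_j\ge s+d$. If $s$ were in $V_{t_j}$, then $t_j$ would have a parent in $[s,t_j)$, and this range contains no chain round. So $s$ is missed. Its term on the left side is at most $\ell|h_s|/s$. Over all classes, the rounds off the chains contribute at most $\ell M$.

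\emph{Rounds on a chain.} Put $k=\kappa d$, $U_0=0$ and $U_j=E_{t_j}+kh_{t_j}$. Define the disjoint windows
\[
J_1=\{s\ge1:s<t_1-\tau\},\qquad J_j=\{s\ge1:t_{j-1}-\tau\le s<t_j-\tau\}\quad(j\ge2),
\]
and let $\mu_j=\sum_{s\in J_j\setminus V_{t_j}}h_s$. Every $s$ in this sum satisfies $s\le t_j-d$ and is therefore missed. Hence
\begin{equation}\label{eq:mu}
\sum_{j=1}^n\frac{|\mu_j|}{t_j}\le M .
\end{equation}
Subtracting $W_{t_j-\tau}$ from \eqref{eq:A} gives, for every $j\ge1$,
\[
A_{t_j}-W_{t_j-\tau}=U_{j-1}-\mu_j .
\]
We project onto an interval containing $W_{t_j-\tau}$, so $E_{t_j}$ lies between $0$ and $U_{j-1}-\mu_j$. Thus
\[
E_{t_j}^2\le E_{t_j}(U_{j-1}-\mu_j)\le\tfrac12E_{t_j}^2+\tfrac12U_{j-1}^2+\ell\sqrt{t_j}\,|\mu_j|,
\]
that is, $E_{t_j}^2\le U_{j-1}^2+2\ell\sqrt{t_j}\,|\mu_j|$. Expanding $U_j^2$ now gives
\[
-h_{t_j}E_{t_j}=\frac{E_{t_j}^2-U_j^2}{2k}+\frac k2h_{t_j}^2
\le\frac{U_{j-1}^2-U_j^2}{2k}+\frac k2h_{t_j}^2+\frac{\ell\sqrt{t_j}\,|\mu_j|}k .
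\]
Multiply by $t_j^{-3/2}$ and sum over $j$. The weights decrease and $U_0=0$, so $\sum_jt_j^{-3/2}(U_{j-1}^2-U_j^2)\le0$. By \eqref{eq:mu}, the chain contributes at most
\[
\frac k2\sum_{j=1}^n\frac{h_{t_j}^2}{t_j^{3/2}}+\frac{\ell M}k .
\]
There are at most $d$ chains, they are disjoint, and $d/k=1/\kappa$. Adding the rounds off the chains proves the lemma. $\square$

\paragraph{Completing the proof of Theorem 1:}
We return to vector notation. By convexity, the regret against $x^*$ is at most
\begin{equation}\label{eq:split}
\sum_t\ip{g_t}{\tx_t-x^*}=\sum_t\ip{g_t}{w_t-x^*}+\sum_t\frac{\gamma}{\sigma t}\ip{g_t}{W_{t-\tau}-W_t}+\sum_t\frac{\gamma}{\sigma t}\ip{g_t}{E_t}.
\end{equation}
Lemma~2 bounds the first sum on the right. Since $\|W_t-W_{t-\tau}\|\le\tau\sigma L\sqrt t$, the second is at most $2\tau\gamma L^2\sqrt T$.

For the third sum, Lemma~1 lets us apply Lemma~3 in each coordinate with $\ell=12P\delta$. The update of a missed round is late in that coordinate, and $|h_{s,i}|/s=|u_{s,i}|$. So the quantities $M$ add up to at most $\Lambda$. Using $h_t=-\sigma\sqrt t\,g_t$, we get
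\[
\sum_t\frac{\gamma}{\sigma t}\ip{g_t}{E_t}=-\frac\gamma{\sigma^2}\sum_t\frac{\ip{h_t}{E_t}}{t^{3/2}}
\le\kappa d\,\gamma L^2\sqrt T+12\Big(1+\frac1\kappa\Big)\frac{\gamma P\delta}{\sigma^2}\Lambda .
\]
Since $d\le1+2\tau$, the three bounds together give \eqref{eq:general}.

Now assume (V2) and late rate $\phi$. At most $\phi T$ rounds have a late coordinate, and the $j$-th of them has index at least $j/\phi$. Therefore
\[
\Lambda\le2K\delta\sum_{j\le\phi T}\sqrt{\phi/j}\le4\phi K\delta\sqrt T,
\qquad\text{so}\qquad
\frac{12P\delta}{\sigma^2}\Lambda\le48\,\phi PB^2\sqrt T\le Q^2\sqrt T .
\]
For $\kappa=Q/L_\tau$ we have $(1+\kappa)L_\tau^2+(1+1/\kappa)Q^2=(L_\tau+Q)^2$. Hence
\[
R_T\le\Big(\frac{2F^2}\gamma+\gamma(L_\tau+Q)^2\Big)\sqrt T=2\sqrt2\,F(L_\tau+Q)\sqrt T,
\]
which is \eqref{eq:main}. $\square$

\subsection{Proof of Theorem 2}

We adapt the usual block construction for delayed feedback \cite{weinberger}. We use Khintchine's inequality with its sharp constant \cite{szarek}: for independent uniform signs $\xi_k$ and reals $C_k$,
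\[
\mathbb E\Big|\sum_k\xi_kC_k\Big|\ge\Big(\frac12\sum_kC_k^2\Big)^{1/2}.
\]
Write $e=K^{-1/2}(1,\dots,1)$ and $R_0=\sqrt2F$.

Fix $0<c\le L$ and integers $1\le m\le n\le T$ with $m\le P$. The workers act in round-robin order. The first $T-n$ losses are zero, and their updates are delivered at once. Divide the last $n$ rounds into $N=\lceil n/m\rceil\le2n/m$ consecutive blocks of length at most $m$. Draw an independent uniform sign $\xi_k$ for each block. For $t$ in block $k$, let
\[
f_t(x)=c_t\,\big|\ip ex-\xi_kR_0\big|,\qquad c_t=c\sqrt{t/T}.
\]
The updates of a block reach all other workers when the block ends.

The workers of a block are distinct, and the schedule does not depend on the signs. So $\tx_t$ is independent of the sign of its own block, whatever the tags contain. It follows that $\mathbb Ef_t(\tx_t)\ge c_tR_0$.

Let $C_k$ be the sum of $c_t$ over block $k$. One of the points $\pm R_0e$ minimizes $\sum_tf_t$ over $\mathbb R^K$, and the minimum is $R_0\big(\sum_kC_k-|\sum_k\xi_kC_k|\big)$. The numbers $\sqrt{t/T}$, $t\le T$, increase and have average at least $2/3$, so $\sum_kC_k\ge2cn/3$. By Khintchine's inequality and Cauchy--Schwarz,
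\begin{equation}\label{eq:block}
\mathbb E\,R_T\ge R_0\,\mathbb E\Big|\sum_k\xi_kC_k\Big|\ge\frac F{\sqrt N}\sum_kC_k\ge\frac{\sqrt2}3Fc\sqrt{mn}.
\end{equation}
Some fixed choice of the signs gives at least this expected regret. We use two choices of parameters.

First take $c=L$, $m=\min\{P,\tau+1\}$ and $n=T$. No update is late and $y_{p,t}=x_t$, so (V1)--(V3) hold. This gives the first entry of the maximum.

Next take $c=\min\{B,L\}$, $m=P$ and $n=\lfloor\phi T\rfloor\ge\phi T/2$. Every coordinate update has magnitude at most $\sigma c/\sqrt{KT}\le v_T$, which gives (V2). A replica lacks at most one update from each other worker, which gives (V1). Two replicas differ by at most one update from each of their owners, which gives (V3). Only the last $n$ rounds can be late, and $t-(T-n)\le\phi t$ for $t\le T$, so the late rate is $\phi$. This gives the second entry. $\square$

\medskip
These executions also respect FIFO order and read-my-writes, and no update is ever partly delivered. Imposing those further guarantees of \cite{wei} therefore does not change the lower bound.

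\paragraph{Proof of the Corollary:}
Suppose each worker runs \eqref{eq:w} on its own gradients, with its own round counter and $\gamma=\sqrt2F/L$. If worker $p$ acts $T_p$ times, Lemma~2 bounds the regret by $\sum_p2\sqrt2FL\sqrt{T_p}\le2\sqrt2FL\sqrt{PT}$. Using this rule or tracking reads, whichever has the smaller guarantee, gives the upper bound.

For the lower bound, if $\tau+1\ge P$, or if $B>L$ and $\phi=1$, then the maximum in Theorem~2 equals $L\sqrt P$. In the remaining cases it is at least $\frac12(L\sqrt{1+\tau}+B\sqrt{\phi P})$. $\square$

\paragraph{Remark (Replica accuracy alone is not enough):}
Take $c=L$, $n=T$ and $m=\lceil P\min\{1,B/L\}\rceil$ in the construction. In each coordinate a replica errs by at most $(m-1)\sigma L/\sqrt{KT}\le Pv_T$, so (V1) holds. By \eqref{eq:block}, every read rule has regret $\Omega(F\sqrt{PL\min\{B,L\}T})$. Thus no argument that uses only (V1) can improve this term of \eqref{eq:prior}.

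\subsection{Proof of Theorem 3}

Let $e$ and $R_0$ be as above. Put $\gamma=\lambda\sigma$, $b=\min\{B,L\}$ and $n=\lceil P/\phi\rceil$. We give one execution that is bad for large $\gamma$ and one that is bad for small $\gamma$.

\paragraph{First execution:}
The execution ends with $N=\lfloor T/(8n)\rfloor\ge T/(16n)$ cycles of $2(n+P-1)\le4n$ rounds each. The cycles occupy at most the last $T/2$ rounds. Before them, the loss is $L|\ip ex|$, the subgradient is zero and delivery is immediate, so all replicas stay at the origin.

Within a cycle we prescribe $u_t$ and set $f_t(x)=-\ip{u_t}x/\eta_t$. Let $a=\eta_TL$ and $\epsilon=\eta_Tb$. A cycle has four phases.
\begin{enumerate}
\item Worker 1 writes $ae$ in each of $n$ rounds. These updates are delivered at once.
\item Each other worker writes $-\epsilon e$ once. These updates are held back.
\item Worker 1 writes $-ae$ in each of $n$ rounds, again delivered at once. Then the updates of phase 2 are delivered.
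\item Each other worker writes $\epsilon e$ once, delivered at once. All replicas return to the origin.
\end{enumerate}
The losses are $L$-Lipschitz. Each worker holds back at most one update at a time, with coordinates of magnitude $\epsilon/\sqrt K\le v_T$, so (V1)--(V3) hold. The $P-1$ late rounds of a cycle follow its $n$ rounds of phase 1, so the late rate is $\phi$. The origin minimizes $\sum_tf_t$ and has total loss zero.

For $0\le j<n$, pair the round $t$ of phase 1 whose replica is $jae$ with the round $t'$ of phase 3 whose replica is $(j+1)ae$. Their losses sum to $\lambda a^2\big((j+1)/\eta_{t'}-j/\eta_t\big)$, which is nonnegative because $t'>t$. In phase 4 the replicas are nonpositive multiples of $e$, so those losses are nonnegative too. In each round of phase 2, the active replica is $nae$ and $\eta_t\le\sqrt2\,\eta_T$. Therefore
\begin{equation}\label{eq:loop}
R_T\ge N(P-1)\frac{\lambda na\epsilon}{\sqrt2\,\eta_T}\ge\frac{\gamma PLb\sqrt T}{46}.
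\end{equation}

\paragraph{Second execution:}
Deliver every update at once, and let $f_t(x)=c\,|\ip ex-R_0|$ with $c=\min\{L,R_0/(4\gamma\sqrt T)\}$. Then $\|\tx_t\|\le2\gamma c\sqrt T\le R_0/2$, while $R_0e$ has zero loss. So
\[
R_T\ge\frac{cR_0T}2=\min\Big\{\frac{FLT}{\sqrt2},\ \frac{F^2\sqrt T}{4\gamma}\Big\}.
\]
If the first entry is the minimum, the theorem follows from $T\ge P$ and $L\ge b$. Otherwise, one of the two executions has regret at least the geometric mean of the second entry and \eqref{eq:loop}. That mean is $F\sqrt{PLbT/184}\ge\frac1{14}F\sqrt{PLbT}$. $\square$

\medskip
For $\lambda=1$ and $B\le L$, the bound \eqref{eq:loop} equals $\delta LP\sqrt{KT}/46$. All states of the first execution lie within $n\sigma L/\sqrt T$ of the origin, so the diameter assumption of \cite{wei} holds for large $T$. The last term of \eqref{eq:wei} is thus tight, up to a constant, for the algorithm analyzed there.

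\section{Parameter Server Implementation}\label{sec:impl}

\subsection{Client State}

Tracking reads belong in the client library and need no additional messages or blocking conditions. For $\tau=0$, the writer can send $Z_t+(1+\kappa)h_t$ as its tag. A client then keeps four numbers per parameter: its replica, the sum of its past replicas, the newest tag and the round number of that tag. Updates can still be summed into batches, and a batch needs only its newest tag. For $\tau>0$, the client also stores received updates and tags by round number, in order to evaluate \eqref{eq:A}.

\subsection{Strong VAP without Tags}

Under strong VAP, each worker can reconstruct the tags accurately enough by itself. In each coordinate, replace $V_t$ by
\[
V_t'=\{s\le t-d:\ |u_s|>2v_s\}.
\]
By (V2), every worker holds these updates in round $t$. Each worker $p$ runs the recursion of Section~\ref{sec:rule} for every round, active or not, using $V'_t$, its own intervals $I_{p,t}$ and its own earlier values. Call the result $Z^p_t$. The query point is $\tx_t=\frac\gamma{\sigma t}Z_t^{p_t}$.

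\paragraph{Theorem 4 (Tracking reads without tags):}
With the parameters of Theorem~1 for $\phi=1$, this rule satisfies, on every strong VAP execution,
\[
R_T\le2\sqrt2\,F\sqrt T\,\Big(L\sqrt{1+2\tau}+7B\sqrt P\Big)+26\,FB\sqrt T .
\]

\textbf{Proof:}
We first show by induction that $|Z_t^p-Z_t^1|\le9\delta\sqrt t$ in each coordinate. All workers use the same sets $V_t'$, and hence the same parents. So the values of $A_t$ computed by workers $p$ and $1$ differ by $Z_r^p-Z_r^1$ for some $r<t$, or by zero. By Lemma~1, the endpoints of their intervals differ by at most $9\delta\sqrt t$. The projection of $A$ onto $[\alpha,\beta]$ is $\min\{\max\{A,\alpha\},\beta\}$, which is $1$-Lipschitz in $(A,\alpha,\beta)$ for the maximum norm. This completes the induction.

Lemma~3 holds for arbitrary $h_t$, so it applies to $Z^1$ with the actual updates. A round missed by the sets $V'_t$ has $|u_{s,i}|\le2v_s$, so the quantities $M$ add up to at most $4K\delta\sqrt T$. The estimates following \eqref{eq:split} therefore bound $\sum_t\ip{g_t}{\frac\gamma{\sigma t}Z_t^1-x^*}$ by the right side of \eqref{eq:main} with $\phi=1$. Replacing $Z^1_t$ by $Z_t^{p_t}$ adds at most
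\[
\sum_{t=1}^T\frac\gamma{\sigma t}\,\|g_t\|_1\cdot9\delta\sqrt t\le18\gamma LB\sqrt T\le26\,FB\sqrt T,
\]
since $\|g_t\|_1\le L\sqrt K$ and $\gamma\le\sqrt2F/L$. $\square$

\section{Evaluation}

Our evaluation compares guarantees; we report no experiments. Table~\ref{tab} lists them in the setting of \cite{wei}. With $\sigma=F/L$, the earlier bounds give the serial regret $O(FL\sqrt T)$ only for $\delta=O(F/(P\sqrt K))$. Tracking reads give it for $\delta=O(F/\sqrt{PK})$, a threshold $\sqrt P$ times larger. By Theorem~2, no read rule tolerates a threshold of larger order as $P$ grows.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & $\beta=B/L\le1$ & $\beta=P^{-1/2}$\\ \hline
Bound \eqref{eq:wei} with $\sigma=F/L$ & $1+P\beta$ & $P^{1/2}$\\
Independent learners & $\sqrt P$ & $P^{1/2}$\\
Best earlier bound \eqref{eq:prior} & $1+\sqrt{P\beta}$ & $P^{1/4}$\\
Tracking reads, and the lower bound & $1+\beta\sqrt P$ & $1$\\ \hline
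\end{tabular}
\caption{Worst-case regret divided by $FL\sqrt T$, up to constants, for $\tau=0$ and $\phi=1$.}
\label{tab}
\end{table}

The gain is larger when most updates arrive on time. For $B=L$, $\tau=0$ and $\phi=1/P$, tracking reads have regret $O(FL\sqrt T)$, while every rescaling of plain SGD has regret $\Omega(FL\sqrt{PT})$ by Theorem~3. For $B\ge L$ and $\phi=1$ there is nothing to gain, since the known $O(FL\sqrt{PT})$ bound is already optimal.

Our constants are larger than those in \eqref{eq:wei}, and we have not optimized them. We have not determined the minimax regret when $B>L$ and $\phi<1$ hold together, nor whether tags can be avoided without (V3).

\end{document}
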